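# A stopping problem for the simple random walk in three dimensions with no computable optimal rule

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Let the simple symmetric random walk on $\mathbb Z^d$, $d\ge3$, cost one unit per step, and let the reward for stopping be nonnegative, rational, and periodic apart from two sites. We prove that any two disjoint recursively enumerable sets can be prescribed, along an arithmetic progression of sites, as the places where going on and where stopping is strictly best. No other pairs of sets occur. Hence there is one fixed problem of this kind for which no exactly optimal stopping rule is computable, although policy iteration converges to an optimal rule. The same holds for suitable symmetric walks with bounded steps on $\mathbb Z^2$.

We also prove two positive results. For the walks above, one exceptional site always leaves a computable optimal rule. On $\mathbb Z$ such a rule exists whenever the data are computable and rational, the jumps, rewards and costs are bounded, and the costs are bounded below by a positive constant.

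## 1. Introduction

Let $\{X_n\}$ be a Markov chain on $\mathbb Z^d$ with transition matrix $P$. Stopping at the site $i$ yields $r(i)$ and going on costs $c(i)$.

**Condition A.** The jumps are bounded, $0\le r\le R$, and $0<c_0\le c\le R$.

**Condition B.** The numbers $P(i,j)$, $r(i)$, $c(i)$ are rational, and an algorithm produces them from $i,j$.

Condition A is assumed throughout. For a stopping time $T$ put

$$v_T(i):=\mathbb E_i\Big[r(X_T)-\sum_{n<T}c(X_n)\Big],\qquad v:=\sup_T v_T ,$$

where $v_T(i)=-\infty$ if $\mathbb E_iT=\infty$. The *gain* from going on is $\gamma:=-c+Pv-r$. Write

$$D:=\{\gamma>0\},\qquad \Gamma:=\{\gamma\le0\},\qquad \Gamma^\circ:=\{\gamma<0\}.$$

A *stopping rule* is a map $f:\mathbb Z^d\to\{0,1\}$, with $0$ for stop and $1$ for go on. It is *optimal* if it attains $v$ from every site. We use the following known facts (see [8]).

**1.1.** $v=\max\{r,-c+Pv\}$, and the rule $f_*:=1_D$ is optimal.

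**1.2.** Policy iteration starts with $f_0\equiv0$ and puts $f_{j+1}(i)=1$ exactly when $-c(i)+Pv_{f_j}(i)>r(i)$. The rules $f_j$ increase pointwise to $f_*$ ([8], lemma 3 and theorems 1 and 2).

For nearest-neighbour walks on $\mathbb Z$ in which a single further step pays only on a finite interval, van Hee [8] turned 1.2 into a finite algorithm for the free boundary. Exact solutions are known for many other problems on the line (see [3], [9]). This raises the question whether the limit in 1.2 can always be computed when the walk and the reward have a finite description. We allow a different algorithm for each problem, and we accept any optimal rule.

A *uniform walk* has independent steps, uniformly distributed on a finite symmetric set of $m$ nonzero vectors. Sites are *neighbours* if they differ by a step. The simple random walk is the uniform walk with steps $\pm e_1,\dots,\pm e_d$. A set or function is *periodic* if it is invariant under a subgroup of finite index in $\mathbb Z^d$.

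Theorem 1 answers the question negatively for the simple random walk with $d\ge3$ and $c\equiv1$. Given disjoint recursively enumerable (r.e.) sets $A_1,A_2\subset\mathbb N$, it supplies an integer $N$ and a rational reward, periodic apart from two sites, with

$$nNe_1\in D\iff n\in A_1,\qquad nNe_1\in\Gamma^\circ\iff n\in A_2 .$$

It does the same on $\mathbb Z^2$ for a uniform walk depending on $A_1,A_2$. Theorems 2 and 3 show that the dimension cannot be lowered to one, and that the two exceptional sites cannot be reduced to one. The simple random walk on $\mathbb Z^2$ is left open. The negative results concern exact optimality: nearly optimal stopping times are computable (lemma 1).

The closest earlier work on fully observed control concerns decision processes with one counter. Their values can be approximated [1], and comparing a value exactly with a threshold is at least as hard as the Positivity problem for linear recurrences [11]. In solvency games the optimal strategy may be aperiodic, but it is computable if it is unique [5]. For partially observed processes undecidability is known [10]. In these constructions the transition law is designed for the purpose, and the hardness results concern families of problems. For $d\ge3$ our law is the simple random walk, and it is the solution of a single problem that cannot be computed.

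The nearest result on the lattice is due to Cairns [2], who showed that halting problems for abelian sandpiles on $\mathbb Z^3$, periodic outside a finite set, are undecidable. A sandpile wire transmits a signal without loss. In equation 1.1 a signal decays exponentially, and every gate acts back on its inputs because the walk is reversible. Our main task is to control this reaction exactly, in infinitely many gates at once.

Several ingredients are borrowed. Signed quantities are represented as differences of two values, as in [4] and [11]. The graph in section 3 is built from the butterfly of the fast Walsh–Hadamard transform. Incompatible choices inhibit each other, as in symmetric threshold-linear networks [6]. The use of a seed and of recursively inseparable sets goes back to Hanf's tilings [7].

## 2. Preliminary lemmas

**Lemma 1.**

1) $v$ is the only bounded solution of the equation in 1.1.

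2) A stopping time that is optimal from $i$ has $\mathbb E_iT\le R/c_0$. Almost surely it neither stops in $D$ nor goes on in $\Gamma^\circ$. Every rule that goes on in $D$ and stops in $\Gamma^\circ$ is optimal.

3) Under condition B, $v(i)$ can be computed to any prescribed accuracy. Hence $D$ and $\Gamma^\circ$ are r.e.

*Proof.* If $w$ is a bounded solution and $\mathbb E_iT<\infty$, then

$$w(i)-v_T(i)=\mathbb E_i\Big[\sum_{n<T}(w+c-Pw)(X_n)+(w-r)(X_T)\Big],$$

and all terms are nonnegative. Let $T$ come from a rule that selects a maximizing term in the equation for $w$ at each site. Then $w(i)\le\sup w-c_0\mathbb E_i(T\wedge n)$ for all $n$. So $\mathbb E_iT<\infty$ and all terms above vanish. This proves 1). Together with $0\le v_T(i)\le R-c_0\mathbb E_iT$ for optimal $T$, it also proves 2).

Truncating an optimal $T$ at time $k$ loses at most $R\,\mathbb P_i[T>k]\le R^2/(c_0k)$. The problem with horizon $k$ is solved by a finite rational computation, which proves 3). □

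The next lemma confines the walker to a system of corridors.

**Lemma 2.** Take a uniform walk with $m\ge6$ and $c\equiv1$. Let $V_0,V_1$ be disjoint periodic sets such that each site of $V:=V_0\cup V_1$ has at most four neighbours in $V$. Let $x$ be a bounded function with

$$x=Px\ \text{ on }V_0,\qquad x=(Px)^+\ \text{ on }V_1 .$$

Suppose $x$ vanishes outside $V$, except at two sites where it equals $1$ and $-1$. Then there is a rational reward $0\le r\le5$, periodic apart from these two sites, for which $V_0\subset D$ and $\gamma=\frac14Px$ on $V_1$.

*Proof.* Let $h$ be the expected exit time from $V$. Each step leaves $V$ with probability at least $1/3$, so $0\le h\le3$. We have $h=1+Ph$ on $V$ and $h=0$ elsewhere. The function $h$ is periodic. It therefore solves a finite nonsingular rational system and is rational. Since $|x|\le P|x|$ on $V$, we have $|x|\le1$.

Define

$$r:=0\ \text{ on }V_0,\qquad r:=4-h\ \text{ on }V_1,\qquad r:=4+\tfrac14x\ \text{ outside }V,$$

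and $w:=4-h+\frac14x$. On $V$ we have $-1+Pw=4-h+\frac14Px$. On $V_0$ this equals $w$, which is positive. On $V_1$ it equals $r+\frac14Px$. Outside $V$ we have $-1+Pw\le\frac{13}4<r=w$. Thus $w$ solves the equation in 1.1, and $w=v$ by lemma 1. □

Let $G$ be a graph with at least one edge and with degrees at most four, on which $\mathbb Z^2$ acts freely with finitely many orbits. Write $G_\ell$ for the graph in which every edge is replaced by a path of $\ell$ edges.

**Lemma 3.** For the simple random walk on $\mathbb Z^d$, $d\ge3$, and for a suitable uniform walk on $\mathbb Z^2$ with $m\ge6$, there are integers $\ell,N$ and a periodic set of sites whose induced neighbour graph is a disjoint union of copies of $G_\ell$. In each copy, translation by $(1,0)$ moves the vertices of $G$ by $Ne_1$.

*Proof.* Number the vertex orbits $1,\dots,n$, and write the vertices as $(z,a)$ with $z\in\mathbb Z^2$ and $1\le a\le n$.

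Let $d\ge3$. Place $(z,a)$ at $5nz+(5a,0)$ in the plane of height $0$. Assign one of its four planar neighbours, called a socket, to each incident edge. For each edge choose, invariantly under translation, a planar lattice path that joins its two sockets and avoids all other sockets. Choose a subgroup of finite index under which no such path meets a translate of itself. Give each edge orbit of this subgroup its own positive height. Route an edge from its vertex to its socket, up to its height, along the planar path, and down again. The routes meet only at common end vertices.

To equalize their lengths, dilate the picture by a factor $8M$. All lengths become even, and they differ by $O(M)$. Take the cube of radius $M$ around the midpoint of one dilated unit segment of each route. These cubes are disjoint and meet no other segment. Inside such a cube the straight piece can be replaced by a path with $M$ teeth, of width one and heights between $0$ and $M$. This adds any even length up to $2M^2$. For large $M$ all lengths can thus be made equal, periodically.

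Finally dilate by $2$. Each site of the picture is now either a point with even coordinates or the midpoint of a dilated edge. Two sites of the same kind are not adjacent, and a midpoint is adjacent to no even point other than the ends of its edge. So the subgraph is induced. Repeat it with a large period in the directions $e_3,\dots,e_d$.

For $d=2$ take $\ell=2$, and number the vertex orbits of $G_2$ instead. Every edge now joins different orbits. Place $(z,a)$ at $Nz+(2^a,0)$ with $N=2^{n+2}$. As steps take $\pm e_1$, $\pm e_2$ and the displacements of all oriented edges. The numbers $2^a-2^{a'}$, $a\ne a'$, are even, nonzero and distinct modulo $N$. Hence two placed vertices differ by a step only if they are joined by an edge. □

## 3. Realization of networks with signed weights

A *network* consists of a set of *terminals* and a symmetric integer matrix $W$ on the terminals, with zero diagonal and finitely many nonzero entries in each row. The terminals are partitioned into finite *cells*. Each cell has one terminal called its *mirror* and at least one other terminal; these others are its *options*.

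The group $\mathbb Z^2$ acts on the network, freely on the cells and with finitely many orbits. One orbit consists of the *source cells* $s_z$, $z\in\mathbb Z^2$, which have one option each. An invariant set of options of the other cells is designated as the set of *switches*.

A bounded function $X$ on the terminals is a *solution for* $\varepsilon>0$ if 3.1 and 3.2 hold.

**3.1.** Each cell $K$ has a *selected* option and a real *amplitude* $\varphi(K)$. The function $X$ equals $\varphi(K)$ at the selected option, $-\varphi(K)$ at the mirror, and $0$ at the other options. The amplitude of $s_z$ is $1$ for $z=0$ and $0$ otherwise.

**3.2.** Each terminal $u$ of a cell $K$ that is not a source satisfies one of the following.

- It is *on*: $u$ is the mirror or the selected option, $X(u)=\varepsilon WX(u)$, and $X(u)\ge0$ if $u$ is a switch.
- It is *off*: $u$ is a switch, $X(u)=0$, and $\varepsilon WX(u)\le-|\varphi(K)|$.

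Networks may have negative weights and large degrees. They can nevertheless be reproduced exactly by the random walk.

**Lemma 4.** Suppose a network has a solution $X_\varepsilon$ for every $0<\varepsilon\le1/32$. Take $c\equiv1$, and either the simple random walk on $\mathbb Z^d$, $d\ge3$, or a suitable uniform walk on $\mathbb Z^2$. Then there are a number $\varepsilon\in(0,1/32]$, a rational reward $0\le r\le5$ that is periodic apart from two sites, and a placement $\iota$ of the terminals in the lattice, such that:

1) translation by $(1,0)$ moves every $\iota(u)$ by the same vector $Ne_1$;

2) $\operatorname{sgn}\gamma(\iota(u))=\operatorname{sgn}WX_\varepsilon(u)$ for each switch $u$ that is the only option of its cell;

3) if the nonzero entries of $W$ connect all cells, there are a periodic set $V_0\subset D$ and a site $i_0\in V_0$ from which each $\iota(u)$ is reached by a path whose earlier sites lie in $V_0$.

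*Proof.* **a) Lines and a matching.** Choose $k\ge2$ so large that the terminals of each cell can be given distinct names in $\{0,1\}^k$, with bit $k$ equal to $0$ for options and $1$ for the mirror. Treat unused names as dummy terminals, at which $W$ and $X$ vanish. Choose $\Delta=2^{k'}\ge16$ with $\Delta\ge4\sum_{u'}|W(u,u')|$ for all $u$.

A *line* is a pair $\omega=(u,b)$, with $u$ a terminal or dummy and $b\in\{0,1\}^{k'}$. The lines of one cell are thus indexed by $\{0,1\}^{k+k'}$.

For each pair $\{u,u'\}$, match $4|W(u,u')|$ lines of $u$ with as many lines of $u'$, and give these matches the sign of $W(u,u')$. The number of remaining lines of $u$ is divisible by four. Match them with each other, giving half of these matches each sign. Do all this invariantly under $\mathbb Z^2$. The signed matching matrix $\Pi$ is symmetric, $\Pi^2=I$, and

**3.3.** $\displaystyle\sum_{b,b'}\Pi\big((u,b),(u',b')\big)=4W(u,u')\quad$ for all $u,u'$.

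**b) The graph.** Put $L:=2k+k'$, and let $a_1,\dots,a_L$ be the sequence of bit positions

$$1,\dots,k,\quad 1,\dots,k,\quad k+1,\dots,k+k'.$$

If $\omega,\omega'$ are lines of one cell that agree outside bit $a_j$, put $H_j(\omega,\omega'):=(-1)^{\omega_{a_j}\omega'_{a_j}}$. All other entries of $H_j$ are zero. The matrices $H_j$ are symmetric, they commute, and $H_j^2=2I$. Taking absolute values of the entries gives $2M_j$, where $M_j$ averages over bit $a_j$.

The graph $G$ has vertices $(j,\omega,\eta)$, with *level* $0\le j\le L$ and $\eta=\pm1$. Its edges are

$$(j-1,\omega,\eta)\sim(j,\omega',\eta H_j(\omega,\omega')),\qquad (L,\omega,\eta)\sim(L,\omega',\eta\,\Pi(\omega,\omega')),$$

whenever the matrix entry is nonzero. The degree is $2$ at level $0$, $3$ at level $L$, and $4$ in between. Identify the terminal $u$ with the vertex $(0,(u,0),+1)$.

Embed $G_\ell$ by lemma 3 and single out one copy. This defines $\iota$ and gives 1). In all copies, let $V_1$ consist of the switches. Let $V_0$ consist of the subdivision points, the vertices of positive level, and the terminals that are neither switches nor in source cells. All remaining vertices of level $0$, including the dummies, lie outside $V$.

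We construct a function $x$ as in lemma 2 that vanishes outside the chosen copy. At level $0$ it equals $X=X_\varepsilon$ on the terminals and $0$ elsewhere. The number $\varepsilon$ is fixed in step f); it depends only on $G$, $\ell$ and $m$.

**c) Elimination of the paths.** Let $U_0=0$, $U_1=1$, $U_{n+1}=mU_n-U_{n-1}$. These are strictly increasing integers. At the $n$-th site of the path from $u$ to $u'$ put

$$x:=\frac{U_{\ell-n}x(u)+U_nx(u')}{U_\ell}.$$

Then $x=Px$ at all subdivision points. At a vertex $u$ of degree $q$ we get

**3.4.** $\displaystyle mU_\ell\,(Px-x)(u)=\sum_{u'\sim u}x(u')-\alpha_q\,x(u),\qquad \alpha_q:=mU_\ell-qU_{\ell-1}\ge6,$

where the sum is over the neighbours of $u$ in $G$.

Write $y_j(\omega):=x(j,\omega,1)-x(j,\omega,-1)$ and $w_j(\omega):=x(j,\omega,1)+x(j,\omega,-1)$. Regard $X$ as a function on lines, supported on $b=0$. Then $y_0=w_0=X$. The equations $x=Px$ at the positive levels become, for $0<j<L$,

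**3.5.** $\quad\alpha_4y_j=H_jy_{j-1}+H_{j+1}y_{j+1},\qquad \alpha_3y_L=H_Ly_{L-1}+\Pi y_L,$

**3.6.** $\quad\alpha_4w_j=2M_jw_{j-1}+2M_{j+1}w_{j+1},\qquad \alpha_3w_L=2M_Lw_{L-1}+|\Pi|w_L .$

**d) The differences.** The matrices $O_j:=2^{-j/2}H_j\cdots H_1$ are orthogonal. Put $y_j=O_jY_j$ and $\tilde\Pi:=O_L^{\mathsf T}\Pi O_L$, so that $\tilde\Pi^2=I$. Then 3.5 reads

$$\alpha_4Y_j=\sqrt2\,(Y_{j-1}+Y_{j+1}),\qquad \alpha_3Y_L=\sqrt2\,Y_{L-1}+\tilde\Pi Y_L .$$

Define

$$\rho_L^\pm:=\frac{\sqrt2}{\alpha_3\mp1},\qquad \rho_j^\pm:=\frac{\sqrt2}{\alpha_4-\sqrt2\,\rho_{j+1}^\pm}.$$

By induction $0<\rho_j^-<\rho_j^+<1$. A bounded solution with $Y_0=X$ is

$$Y_j=\rho_1^+\cdots\rho_j^+\,\frac{X+\tilde\Pi X}{2}+\rho_1^-\cdots\rho_j^-\,\frac{X-\tilde\Pi X}{2}.$$

Each of the first $k$ bits is transformed twice. Hence $O_L$ maps the unit vector at $(u,0)$ to the vector that equals $\Delta^{-1/2}$ on the lines of $u$ and zero elsewhere. By 3.3, $\tilde\Pi X(u,0)=4WX(u)/\Delta$. Since $H_1y_1=\sqrt2\,Y_1$, we obtain

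**3.7.** $\displaystyle\tfrac12H_1y_1(u,0)=\beta_0X(u)+\kappa\,WX(u),\qquad \beta_0:=\frac{\rho_1^++\rho_1^-}{2\sqrt2},\quad \kappa:=\frac{\sqrt2\,(\rho_1^+-\rho_1^-)}{\Delta}>0 .$

**e) The sums.** We show that the sums $w_j$ cancel inside each cell. On the lines of one cell, let $\psi_0$ be the unit vector at $0$ and let $\psi_k=0$. Let $\psi_1,\dots,\psi_{k-1}$ solve the first equation of 3.6 for $0<j<k$. Since $\alpha_4>4$, this finite system has a unique solution, and $0\le\psi_j\le1$.

Only the bits $1,\dots,k-1$ are mixed in this system. So $\psi_j$ vanishes unless all other bits are zero. For $a<k$, flipping bit $a$ at all levels $j\ge a$ preserves the system. By uniqueness, $\psi_{k-1}$ does not depend on the bits $1,\dots,k-1$.

Let $\omega^+$ and $\omega^-$ be the lines with $b=0$ of the selected option and of the mirror of $K$. With $\oplus$ denoting addition modulo two, define on this cell

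$$w_j(\omega):=\varphi(K)\big(\psi_j(\omega\oplus\omega^+)-\psi_j(\omega\oplus\omega^-)\big)\quad(j<k),\qquad w_j:=0\quad(j\ge k).$$

Then $w_0=X$ by 3.1. The lines $\omega^+$ and $\omega^-$ differ in bit $k$, so $w_{k-1}$ changes sign when that bit is flipped. Thus $M_kw_{k-1}=0$, and 3.6 holds at every level.

Put $\bar\psi:=M_1\psi_1$. It takes values in $[0,1]$ and vanishes where bit $k$ is $1$. Hence, for each terminal $u$ of $K$,

**3.8.** $\quad M_1w_1(u,0)=\bar\psi(0)X(u)+\theta(u),$

where $\theta(u)=0$ at the mirror and the selected option, and $|\theta(u)|\le|\varphi(K)|$ at the other options.

**f) The terminals.** The sum of $x$ over the neighbours in $G$ of a terminal is the sum of the left sides of 3.7 and 3.8. Put

$$\beta:=\alpha_2-\beta_0-\bar\psi(0)>4,\qquad \varepsilon:=\kappa/\beta .$$

Then $0<\varepsilon<\sqrt2/64<1/32$, and 3.4 becomes

$$mU_\ell\,(Px-x)(u)=\beta\,\big(\varepsilon WX(u)-X(u)\big)+\theta(u).$$

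If $u$ is on, the right side is zero, so $Px(u)=x(u)$. If $u$ is off, then $x(u)=0$ and the right side is at most $(1-\beta)|\varphi(K)|\le0$, so $x(u)=(Px(u))^+$. Lemma 2 now applies and supplies the reward.

If a switch $u$ is the only option of its cell, then $\theta(u)=0$. In both cases $Px(u)$ is then a positive multiple of $WX(u)$. This proves 2).

For 3), note that the edges between two successive levels form cycles of length eight, each containing both signs $\eta$ of its lines. Between levels $k$ and $L$ every bit can be changed. So the vertices of positive level in one cell form a connected graph. Matching edges join two cells whenever $W$ does. Take for $i_0$ any vertex of positive level in the chosen copy. □

## 4. A network that enumerates two sets

Fix disjoint r.e. sets $A_1,A_2\subset\mathbb N$. There is a Turing machine, started on an empty tape, that enumerates both sets and reports $n\in A_\nu$ by visiting square $n$ in a special state. Write it as a cellular automaton that lays out empty tape at speed one in both directions.

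We obtain a finite alphabet with a symbol $\#$, subsets $Q_1,Q_2$ of this alphabet, a local rule $F$, and rows $\xi_\tau$, $\tau\in\mathbb Z$, with the following properties.

- $\xi_\tau(n)\ne\#$ if and only if $|n|\le\tau$.
- $\xi_{\tau+1}(n)=F(\xi_\tau(n-1),\xi_\tau(n),\xi_\tau(n+1))$ for $\tau\ge0$.
- For $n\in\mathbb Z$, there is a $\tau$ with $\xi_\tau(n)\in Q_\nu$ if and only if $n\in A_\nu$.

For $z=(n,t)\in\mathbb Z^2$ and $\tau=\lfloor t/2\rfloor$, define the *label*

**4.1.** $\quad\sigma(z):=\big(\operatorname{sgn}n,\ \operatorname{sgn}\tau;\ \xi_\tau(n-1),\xi_\tau(n),\xi_\tau(n+1)\big).$

Let $\Lambda$ be the finite set of labels. A label is *$\nu$-marked* if the middle one of its three symbols is in $Q_\nu$. It is *blank* if all three are $\#$. Let $\chi_\nu(z)$ be $1$ if $\sigma(z)$ is $\nu$-marked and $0$ otherwise.

We first define the amplitudes. Let $0<\varepsilon\le1/32$, let $s$ be the indicator of the origin, and put

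$$J_hf(n,t):=f(n-1,t)+f(n+1,t),\qquad J_vf(n,t):=f(n,t-1)+f(n,t+1),\qquad J:=J_h+J_v .$$

By contraction, the following equations have unique bounded solutions:

**4.2.** $\quad g=\varepsilon(2s+4Jg),$

and, for $\nu=1,2$,

**4.3.**
$$\begin{aligned}
p_\nu&=\varepsilon\big(s+J_h(p_\nu+q_\nu)+J_vp_\nu+\chi_\nu p_\nu+o_\nu\big),\\
q_\nu&=\varepsilon\big(s+J_h(p_\nu+q_\nu)+J_vq_\nu-o_\nu\big),\\
o_\nu&=\varepsilon(p_\nu-q_\nu).
\end{aligned}$$

The function $g$ will carry the computation. The difference $p_\nu-q_\nu$ transmits a mark along its own column, and stays zero in every unmarked column.

**Lemma 5.**

1) $0<p_\nu\le g\le4\varepsilon$.

2) $o_\nu(n,t)>0$ if $n\in A_\nu$, and $o_\nu(n,t)=0$ otherwise.

3) $g$ has the symmetries of the square and is nonincreasing in $|n|$ and in $|t|$. For $t\ge n$ we have $g(n,t-1)\ge g(n-1,t)$.

*Proof.* Omit the index $\nu$. The functions $\mu:=p+q$ and $\delta:=p-q$ satisfy

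$$\mu=\varepsilon\big(2s+2J_h\mu+J_v\mu+\tfrac12\chi(\mu+\delta)\big),\qquad \delta=\varepsilon\big(J_v\delta+\tfrac12\chi(\mu+\delta)+2\varepsilon\delta\big).$$

This is a contraction with nonnegative coefficients. Hence $\delta\ge0$, $\mu>0$ everywhere, and $p>0$. In a column with $\chi\equiv0$ the second equation forces $\delta=0$. In any other column $\delta$ is positive at a mark, and therefore in the whole column. This proves 2).

Adding the two equations gives $p\le\varepsilon(s+2Jp+2p)$, so $p\le\varepsilon(2s+4Jp)$. Comparison with 4.2 gives $p\le g$. Moreover $g\le2\varepsilon/(1-16\varepsilon)\le4\varepsilon$.

The symmetries of $g$ follow from uniqueness. Let $\rho$ be a reflection of $\mathbb Z^2$ in a line that misses the origin. Let $\Omega$ be the open half plane containing the origin, and put $f:=g-g\circ\rho$. A neighbour of $z\in\Omega$ outside $\Omega$ either lies on the line or equals $\rho z$. Hence

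$$b_zf(z)\ge4\varepsilon\sum_{z'\sim z,\ z'\in\Omega}f(z')\qquad\text{with } b_z\in\{1,1+4\varepsilon\}.$$

So $\sup_\Omega f^-\le16\varepsilon\sup_\Omega f^-$, which gives $f\ge0$ on $\Omega$. Reflections in horizontal, vertical and diagonal lines now yield 3). □

For $e\in\mathbb Z^2$, call a pair of labels $(a',a)$ *forbidden at* $e$ if there is no $\zeta\in\mathbb Z^2$ with $\sigma(\zeta-e)=a'$ and $\sigma(\zeta)=a$. The next lemma says that every wrong label is contradicted by a nearby point of much larger amplitude.

**Lemma 6.** Let $\|z\|_\infty\ge6$ and $a\in\Lambda$, $a\ne\sigma(z)$. Then there is a $z'$ with $0<\|z-z'\|_\infty\le2$ such that $(\sigma(z'),a)$ is forbidden at $z-z'$ and $g(z)\le16\varepsilon\,g(z')$.

*Proof.* Let $z=(n,t)$. We treat $n\ge0$; the case $n<0$ is symmetric. By 4.2, the inequality holds as soon as $g(z')$ is at least the largest value of $g$ at the four neighbours of $z$. By lemma 5, this largest value is attained at $(n,t-1)$ if $t\ge n$, at $(n-1,t)$ if $|t|\le n$, and at $(n,t+1)$ if $t\le-n$.

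Note also that for $n\ge1$ the label 4.1 is blank exactly when $n>\tau+1$.

*Case $t\ge n+2$.* For $b\in\{-1,0,1\}$, lemma 5 gives

$$g(n+b,t-2)\ge g(n+1,t-2)\ge g(n,t-1).$$

So each of the points $(n+b,t-2)$ may serve as $z'$. Their labels have a nonnegative second sign. Wherever such a label occurs, it determines through $F$ the corresponding symbol of the label at displacement $(-b,2)$. For $b=0$ it also determines both signs. Since $a$ differs from $\sigma(z)$ in some entry, one of the three pairs is forbidden.

*Case $t=n+1$.* Here $n\ge5$. Take $z'=(n-1,t-1)$, for which $g(z')\ge g(n,t-1)$. Its label is blank with both signs positive. Wherever this label occurs, it recurs at displacement $(1,1)$.

*Case $|t|\le n$.* Here $n\ge6$. Take $z'=(n-1,t)$. Its label is blank with positive first sign. Wherever it occurs, it recurs at displacement $(1,0)$.

*Case $t<-n$.* Take $z'=(n,t+1)$. Its label has a negative second sign. Wherever it occurs, it recurs at displacement $(0,-1)$.

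In the last three cases the only label allowed by $\sigma(z')$ is therefore $\sigma(z)$. □

**Definition of the network.** At each $z\in\mathbb Z^2$ there are the following cells, with $\nu=1,2$.

| cell | options | are the options switches? | intended amplitude |
|---|---|---|---|
| $s_z$ | one | no | $s(z)$ |
| $g_z$ | $\Lambda$ | yes | $g(z)$ |
| $p_z^\nu$ | $\Lambda$ | yes | $p_\nu(z)$ |
| $q_z^\nu$ | one | no | $q_\nu(z)$ |
| $o_z^\nu$ | one | yes | $o_\nu(z)$ |

Let $B$ be the symmetric matrix on cells with these nonzero entries:

- $2$ between $s_z$ and $g_z$, and $1$ between $s_z$ and each of $p_z^\nu,q_z^\nu$;
- $4$ between $g_z$ and $g_{z'}$ for horizontal or vertical neighbours $z,z'$;
- $1$ between each of $p_z^\nu,q_z^\nu$ and each of $p_{z'}^\nu,q_{z'}^\nu$ for horizontal neighbours;
- $1$ between $p_z^\nu$ and $p_{z'}^\nu$, and between $q_z^\nu$ and $q_{z'}^\nu$, for vertical neighbours;
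- $1$ between $o_z^\nu$ and $p_z^\nu$, and $-1$ between $o_z^\nu$ and $q_z^\nu$.

These are the coefficients in 4.2 and 4.3, without the terms $\chi_\nu p_\nu$. The matrix $W$ is the sum of five symmetric matrices, with the following nonzero entries.

- $W_1$: the entry $B(K,K')$ between every option of $K$ and every option of $K'$, and also between their mirrors.
- $W_2$: $-1$ between the mirror of $p_z^\nu$ and each $\nu$-marked option of that cell.
- $W_3$: $-48$ between option $a'$ of $g_{z'}$ and option $a$ of $g_z$, $p_z^1$ or $p_z^2$, whenever $0<\|z-z'\|_\infty\le2$ and $(a',a)$ is forbidden at $z-z'$.
- $W_4$: $-48$ between the option of $s_\zeta$ and option $a$ of $g_{\zeta+z}$, $p^1_{\zeta+z}$ or $p^2_{\zeta+z}$, whenever $\|z\|_\infty\le5$ and $a\ne\sigma(z)$.
- $W_5$: $-1$ between the options of $o_z^1$ and $o_z^2$.

This network is invariant under $\mathbb Z^2$ and does not depend on $\varepsilon$. The entries between mirrors connect all cells.

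**Lemma 7.** Give the cells their intended amplitudes, and select the option $\sigma(z)$ in $g_z$, $p_z^1$ and $p_z^2$. The resulting $X$ is a solution for $\varepsilon$. At the option $u$ of $o_z^1$,

**4.4.** $\quad\varepsilon WX(u)=o_1(z)-\varepsilon\,o_2(z).$

*Proof.* Property 3.1 holds by definition. Two selected options never form a forbidden pair, and the only source with nonzero amplitude is $s_0$. So $W_3X$ and $W_4X$ vanish at all selected options and mirrors outside the sources.

The function $W_2X$ equals $\chi_\nu(z)p_\nu(z)$ at the selected option of $p_z^\nu$, and the negative of this at its mirror. By 4.2, 4.3 and lemma 5, the selected options and mirrors of $g_z$, $p_z^\nu$ and $q_z^\nu$ are on. So are the mirrors of $o_z^\nu$.

At the option of $o_z^1$, the matrices $W_1$ and $W_5$ give 4.4. Since $A_1$ and $A_2$ are disjoint, at most one of $o_1(z),o_2(z)$ is positive. Hence this option is on if $o_1(z)>0$, and off if $o_1(z)=0$. The same argument applies to $o_z^2$.

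Finally let $u$ be an unselected option of $K\in\{g_z,p_z^1,p_z^2\}$. Then

$$\varepsilon(W_1+W_2)X(u)\le(1+\varepsilon)\varphi(K)\le2g(z).$$

All terms of $\varepsilon(W_3+W_4)X(u)$ are nonpositive. If $\|z\|_\infty\ge6$, lemma 6 provides a term $-48\varepsilon g(z')\le-3g(z)$. If $\|z\|_\infty\le5$, the source $s_0$ provides a term $-48\varepsilon\le-3g(z)$. Thus

$$\varepsilon WX(u)\le-g(z)\le-|\varphi(K)|,$$

and $u$ is off. □

## 5. The main theorem and the policy iteration method

**Theorem 1.** Let $A_1,A_2\subset\mathbb N$ be disjoint r.e. sets and let $c\equiv1$. Take the simple random walk on $\mathbb Z^d$, $d\ge3$, or a suitable uniform walk on $\mathbb Z^2$ depending on $A_1,A_2$. There are an integer $N\ge1$ and a rational reward $0\le r\le5$, periodic apart from two sites, such that for all $n\in\mathbb N$:

1) going on is strictly best at $nNe_1$ if and only if $n\in A_1$;

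2) stopping is strictly best at $nNe_1$ if and only if $n\in A_2$.

Conversely, for every uniform walk, every $N$, and every nonnegative rational reward that is periodic outside a finite set, the sets defined by 1) and 2) are disjoint and r.e.

*Proof.* By lemma 7 we may apply lemma 4 to the network of section 4. Translate the lattice so that the option of $o^1_{(0,0)}$ lies at the origin. The option of $o^1_{(n,0)}$ then lies at $nNe_1$, and by 4.4

$$\operatorname{sgn}\gamma(nNe_1)=\operatorname{sgn}\big(o_1(n,0)-\varepsilon\,o_2(n,0)\big).$$

By lemma 5 this sign is $1$ on $A_1$, $-1$ on $A_2$, and $0$ elsewhere. The converse follows from part 3) of lemma 1. □

Call a stopping time $T$ *computable* if an algorithm decides from $X_0,\dots,X_n$ whether $T=n$.

**Corollary 1.** For the simple random walk on $\mathbb Z^d$, $d\ge3$, and for some uniform walk on $\mathbb Z^2$, both with $c\equiv1$, there is a rational reward $0\le r\le5$, periodic apart from two sites, with the following properties.

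1) No optimal stopping rule is computable.

2) For a certain starting site $i_0$, no computable stopping time is optimal.

3) No algorithm decides, given a site $i$, whether the policy iteration 1.2 ever changes its decision at $i$.

*Proof.* Choose disjoint r.e. sets $A_1,A_2$ such that no recursive set contains $A_1$ and misses $A_2$ (see [12]). Use the construction of theorem 1, and take $V_0$ and $i_0$ from lemma 4.

Suppose $T$ is computable and optimal from $i_0$. Given $n$, search for a path from $i_0$ to $nNe_1$ whose earlier sites lie in the periodic set $V_0$. Such a path exists and has positive probability. By lemma 1, $T$ does not stop before its last site. At that site it goes on if $n\in A_1$ and stops if $n\in A_2$. This separates $A_1$ from $A_2$ recursively, a contradiction. So 2) holds, and 1) follows.

By 1.2, the decision at $nNe_1$ changes at some stage exactly when $n\in A_1$. The set $A_1$ is not recursive, which proves 3). □

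## 6. Two cases with a computable optimal rule

In both theorems below the algorithm depends on finitely many facts about the given problem. We do not claim that it can be obtained effectively from the data.

**Theorem 2.** For a Markov chain on $\mathbb Z$ satisfying conditions A and B, the sets $D$ and $\Gamma^\circ$ are recursive. In particular $f_*$ is computable.

*Proof.* Let $b$ bound the jumps, and put $I_n:=[-n,n]\cap\mathbb Z$. For a rule $f$, consider the following linear equations in $(\lambda,y)\in\mathbb R\times\mathbb R^{\mathbb Z}$:

**6.1.** $\quad y(i)=\lambda r(i)\ \text{ if }f(i)=0,\qquad y(i)=-\lambda c(i)+Py(i)\ \text{ if }f(i)=1 .$

For $k\ge n$, let $L(f,n,k)$ be the space of all $(\lambda,y|_{I_n})$ such that 6.1 holds on $I_k$. It has a rational basis, computable from $f|_{I_k}$. It decreases with $k$, so it is eventually equal to a space $L(f,n)$. For $n'\le n$, restriction maps $L(f,n,k)$ onto $L(f,n',k)$.

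Let $f$ be optimal. Then $(1,v)$ solves 6.1. The rule stops almost surely, so a solution on $I_n$ is determined by $\lambda$ and the $2b$ values of $y$ on $I_{n+b}\setminus I_n$. Hence $\dim L(f,n)\le2b+1$. Let $M$ be the largest such dimension over all optimal $f$ and all $n$, and let it be attained at $(\hat f,n_0)$.

The algorithm is supplied with $M$, $n_0$, and a basis of the rational linear relations among the coordinates of $\mathbf v:=(1,v|_{I_{n_0}})$. It can therefore decide whether a given rational linear form vanishes at $\mathbf v$.

Given $n\ge n_0$, perform the following stages $k=n+1,n+2,\dots$. Compute a rational approximation $\gamma_k$ of $\gamma$ on $I_k$, with error less than $1/k$. Discard a pattern $f\in\{0,1\}^{I_k}$ if

- it stops at a site with $\gamma_k>1/k$, or
- it goes on at a site with $\gamma_k<-1/k$, or
- $\dim L(f,n_0,k)<M$.

Halt when every remaining pattern has $\dim L(f,n,k)=M$.

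This procedure halts. Otherwise each stage $k$ leaves a pattern $f^{(k)}$ with $\dim L(f^{(k)},n,k)>M$. A subsequence converges pointwise to a rule $f$, which is optimal by lemma 1. For fixed $k'\ge n$ and large $k$ in the subsequence, we have $L(f,n,k')\supset L(f^{(k)},n,k)$. Thus $\dim L(f,n)>M$, contrary to the choice of $M$.

At the final stage, the restriction $L(f,n,k)\to L(f,n_0,k)$ is bijective for every remaining $f$. Extend its inverse to a rational linear map $Z_f$ on the whole space. The restriction of $\hat f$ is never discarded, and

$$Z_{\hat f}\,\mathbf v=(1,v|_{I_n}).$$

So we have a finite list of candidates $Z_f\mathbf v$ for $(1,v|_{I_n})$, one of which is correct. Equality of two candidates is decidable. Every incorrect candidate is eventually exposed by numerical approximation of $v$. Continue approximating until all remaining candidates are equal.

We have now expressed $v|_{I_n}$, and hence $\gamma(i)$ for $|i|\le n-b$, by rational linear forms in $\mathbf v$. We can therefore decide whether $\gamma(i)=0$. If it is not zero, approximation gives its sign. □

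**Theorem 3.** Take a uniform walk on $\mathbb Z^d$ with $c\equiv1$, and a nonnegative reward that differs from a periodic function at no more than one site. Then $D$ and $\Gamma^\circ$ are recursive.

*Proof.* Let $\bar v$ and $\bar\gamma$ be the value and gain for the periodic reward. Both are periodic. The function $x:=v-\bar v$ is either nonnegative everywhere or nonpositive everywhere. It tends to zero at infinity, because the steps are bounded and optimal stopping times have bounded mean.

Away from the exceptional site we have

$$\gamma=\bar\gamma+Px,\qquad x=(\bar\gamma+Px)^+-\bar\gamma^+ .$$

Choose a finite set $Z$, containing the exceptional site, outside which $|Px|$ is smaller than every nonzero value of $|\bar\gamma|$. Put $U:=\{\bar\gamma\ge0\}$ if $x\ge0$, and $U:=\{\bar\gamma>0\}$ otherwise. Then $x=Px$ on $U\setminus Z$, and $x=0$ outside $U\cup Z$.

On each connected component of $U\setminus Z$, the function $x$ vanishes everywhere or nowhere. By the maximum principle it vanishes on the components that are not adjacent to $Z$. Only finitely many components remain, and each of them is r.e.

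Their union is obtained by removing $Z$ from finitely many components of the periodic set $U$. A component of $U$ meets each residue class of the period lattice either not at all or in a coset of its own stabilizer. It is therefore recursive. Finitely many disjoint r.e. sets with a recursive union are all recursive. It follows that $\{x\ne0\}$ is recursive.

Outside $Z$, the sign of $\gamma$ equals that of $\bar\gamma$ wherever $\bar\gamma\ne0$. Where $\bar\gamma=0$, it is determined by whether some neighbour belongs to $\{x\ne0\}$. □

## Literature

[1] BRÁZDIL, T., BROŽEK, V., ETESSAMI, K., KUČERA, A.; Approximating the termination value of one-counter MDPs and stochastic games. arXiv:1104.4978 (2011).

[2] CAIRNS, H.; Some halting problems for abelian sandpiles are undecidable in dimension three. SIAM J. Discrete Math. 32 (2018).

[3] CHRISTENSEN, S., SOHR, T.; General optimal stopping with linear costs. arXiv:2001.09470 (2020).

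[4] GREMBAN, K.D.; Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. Thesis, Carnegie Mellon University (1996).

[5] GUILMANT, Q., LUCA, F., MAYR, R., OUAKNINE, J., WORRELL, J.; On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438 (2026).

[6] HAHNLOSER, R.H.R., SEUNG, H.S., SLOTINE, J.-J.; Permitted and forbidden sets in symmetric threshold-linear networks. Neural Computation 15 (2003).

[7] HANF, W.; Nonrecursive tilings of the plane. I. J. Symbolic Logic 39 (1974).

[8] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application.

[9] LIN, Y.-S., YAO, Y.-C.; One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339 (2017).

[10] MADANI, O., HANKS, S., CONDON, A.; On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence 147 (2003).

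[11] PIRIBAUER, J., BAIER, C.; Positivity-hardness results on Markov decision processes. TheoretiCS 2024:9; arXiv:2302.13675.

[12] ROGERS, H.; Theory of recursive functions and effective computability. McGraw-Hill (1967).
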